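\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dC}{d_{\mathcal{C}}}
\allowdisplaybreaks
\begin{document}

\title{Stein's method for asymmetric Laplace approximation\\ in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We develop Stein's method for the asymmetric Laplace distribution on $\R^d$, and show that geometric random sums obey their limit theorem in far higher dimension than deterministic sums do. Suppose that the summands are i.i.d.\ with identity covariance, and that each is a sum of one or more independent centred vectors of length at most $B\geq1$. If $p$ is the geometric parameter and $a$ the asymmetry vector, we prove that the error is at most $C(1+|a|)B\sqrt{p\log(\e d)}$, uniformly over all convex sets. For large $d$ and $B\geq2$ this bound, truncated at one, is optimal in all four parameters in the range $d^{-1/5}\leq B\sqrt{p\log(\e d)}\leq1$. For bounded $a$ and bounded independent coordinates, the dimension may therefore be as large as $\e^{o(1/p)}$, although the central limit theorem over convex sets for $n$ such summands can fail as soon as $d/n\to\infty$. The proof rests on a dimension-free Stein factor, in trace norm, and a dimension-free smoothing inequality. We also give bounds for unbounded summands and for negative binomial sums of shape at least one.
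\end{abstract}

\noindent{\bf Keywords:} Stein's method; multivariate asymmetric Laplace distribution; geometric random sum; Berry--Esseen bound; convex sets; high dimensions

\noindent{\bf AMS 2020 Subject Classification:} Primary 60F05; 62E17

\section{Introduction}\label{sec1}

Stein's method \cite{stein} compares a random vector $W$ with a target $Z$ through an operator $\mathcal{A}$ for which $\E[\mathcal{A}f(Z)]=0$. One solves $\mathcal{A}f=h-\E[h(Z)]$ and estimates $\E[\mathcal{A}f(W)]$, so the outcome depends on the available bounds for the derivatives of the solution. In this paper we work with the convex distance
\[
\dC(W,Z)=\sup_{A\in\mathcal{C}}|\PP(W\in A)-\PP(Z\in A)|,
\]
where $\mathcal{C}$ is the class of Borel convex subsets of $\R^d$. For $d=1$ it is equivalent to the Kolmogorov distance.

Our target is the multivariate asymmetric Laplace distribution \cite{kkp01}. For $a\in\R^d$, we write $Z\sim\mathrm{AL}_d(a)$ if
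\begin{equation}\label{Z}
Z=_d\Lambda a+\sqrt{\Lambda}\,G,
\end{equation}
where $\Lambda\sim\mathrm{Exp}(1)$ and $G\sim\mathrm{N}(0,I_d)$ are independent. Since $\dC$ is affine invariant, the choice of identity covariance costs no generality. Let $X,X_1,X_2,\ldots$ be i.i.d.\ with mean zero and covariance $I_d$. Let $N\sim\mathrm{Geom}(p)$ be independent of them, with $\PP(N=k)=p(1-p)^{k-1}$ for $k\geq1$. Then $\mathrm{AL}_d(a)$ is the limit, as $p\to0$, of the geometric random sum
\begin{equation}\label{W}
W=\sqrt p\sum_{i=1}^N(X_i+\sqrt p\,a).
\end{equation}
This limit theorem is the usual justification for asymmetric Laplace models of asset returns. In that setting $d$ is the number of assets, and the event that each of a given family of portfolios stays within its loss limit is convex. It is natural to ask how large $d$ may be, compared with the expected number $1/p$ of summands.

For $d=1$ and $a=0$, Stein's method was introduced in \cite{pike} and refined in \cite{g21}; see also \cite{dobler}. Daly, Gaunt and Sutcliffe \cite{dgs} found the Stein equation for $d=1$ and general $a$, and their paper is our starting point. For general $d$, the bounds known to us come from conditioning on $N$ and applying a multivariate Berry--Esseen theorem. The results of \cite{bentkus,raic} give an error of order $d^{1/4}\sqrt p\,\E|X|^3$, and the recent preprint \cite{ling} removes the factor $d^{1/4}$. However, $\E|X|^3\geq d^{3/2}$, and a polynomial restriction on $d$ is inherent in this approach; see \cite{cd} and part (iii) of Theorem \ref{thmlower}. Even over rectangles, the optimal error for $n$ summands with independent coordinates bounded by $B$ is of order $B(\log d)^{3/2}/\sqrt n$ \cite{al,cck}.

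We show that geometric sums do much better than conditioning suggests. For $B\geq1$, let $\mathcal{X}_d(B)$ be the class of random vectors in $\R^d$ with covariance $I_d$ that can be written as
\begin{equation}\label{class}
X=\xi_1+\cdots+\xi_J,\qquad \xi_1,\ldots,\xi_J\text{ independent},\quad\E[\xi_j]=0,\quad|\xi_j|\leq B,
\end{equation}
for some $J\geq1$. Among centred vectors with covariance $I_d$, this class contains those with $|X|\leq B$, those with independent coordinates bounded by $B$, and linear factor models whose independent standardised factors are bounded by $B$. Our main result, Theorem \ref{thmmain}, states that for $X\in\mathcal{X}_d(B)$,
\begin{equation}\label{main}
\dC(W,Z)\leq C(1+|a|)B\sqrt{p\log(\e d)},
\end{equation}
with an absolute constant $C$. Write $n=1/p$ and keep $|a|$ bounded. For bounded independent coordinates, (\ref{main}) tends to zero when $\log d=o(n)$, whereas the normal approximation of a sum of exactly $n$ terms can fail when $d/n\to\infty$. For arbitrary vectors of length $O(\sqrt d)$, it tends to zero when $d\log d=o(n)$, whereas normal approximation can fail when $d^2/n\to\infty$.

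The reason is visible in the Stein equation, which prescribes the trace of the Hessian of its solution. For a convex test set, this Hessian is negative semidefinite up to a small correction. The equation therefore controls its \emph{trace norm}. By duality, the summands then need to be controlled only in \emph{operator norm}.

In Section \ref{sec2}, we make this precise (Lemma \ref{lemfactor}) and deduce from the Stein identity a dimension-free anti-concentration inequality (Lemma \ref{lemshell}). In Section \ref{sec3}, we prove a dimension-free smoothing inequality (Proposition \ref{propsmooth}) and a general bound for geometric sums (Theorem \ref{thmgen}). Section \ref{sec4} contains the proof of (\ref{main}), its extensions to unbounded summands and other random indices, and the lower bounds.

\begin{remark}
Several ingredients have precedents. For symmetric convex sets, the sign of the second Hermite coefficients and the relation of their sum to dilations are used in \cite{dns}. The maximal Gaussian perimeter of a convex set is of order $d^{1/4}$ \cite{ball,nazarov}, and \cite{livshyts} showed, for rotation invariant log-concave measures, that radial spread reduces it. Gaussian integration by parts is applied to convex distance functions in \cite{intrinsic}. Bounding the convex distance recursively in terms of itself is standard \cite{bentkus,gotze,raic}. Matching three moments with a vector that has a Gaussian component is an idea of \cite{zhilova} (see also \cite{cck}), and our interpolation is a form of the randomised Lindeberg method of \cite{dz}.
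\end{remark}

\begin{remark}
We do not use the asymmetric equilibrium transformation $Y\mapsto Y^A$ of \cite{dgs}, which in general defines only a signed measure. Indeed, its density at $w>0$ is a positive multiple of $\E[(Y-w)^+]-\E[Y]\PP(Y>w)$. This is negative near the top of the support whenever $Y$ is bounded and has positive mean.
\end{remark}

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line, and
\[
\alpha=1+|a|,\qquad\ell=\log(\e d),\qquad q=1-p.
\]
We write $|\cdot|$ for the Euclidean norm, $\mathbb{B}$ for its closed unit ball, $\|\cdot\|$ for the supremum norm and $\Phi$ for the standard normal distribution function. The trace norm $\|H\|_*$ of a symmetric matrix is the sum of the absolute values of its eigenvalues. The class $C_b^\infty$ consists of the bounded smooth functions on $\R^d$ with bounded derivatives of every order, and for $f\in C_b^\infty$ we put
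\[
M(f)=\sup_{x\in\R^d}\|\nabla^2f(x)\|_*.
\]

\section{A Stein equation for the multivariate asymmetric Laplace distribution}\label{sec2}

From now on, $Z\sim\mathrm{AL}_d(a)$. Define
\[
Lf=\tfrac12\Delta f+\langle a,\nabla f\rangle,\qquad Q_sf(x)=\E[f(x+sa+\sqrt sG)],
\]
so that $(Q_s)_{s\geq0}$ is the semigroup generated by $L$. We first record the multivariate form of the characterisation in \cite{dgs}.

\begin{lemma}\label{lemchar}
A random vector $Y$ has the $\mathrm{AL}_d(a)$ distribution if and only if $\E[Lf(Y)]=\E[f(Y)]-f(0)$ for all $f\in C_b^\infty$. For $h\in C_b^\infty$, the Stein equation $Lf-f=h-\E[h(Z)]$, $f(0)=0$, is solved by
\[
f_h=\E[h(Z)]-\int_0^\infty\e^{-t}Q_th\dd t.
\]
\end{lemma}

Our test functions are smoothed indicators. For $A\in\mathcal{C}$ and $s>0$, write $u_s=Q_s\I_A$. Also, let $\psi(y)=y\log(1/y)$ for $0\leq y\leq1$, with $\psi(0)=0$.

\begin{lemma}\label{lemfactor}
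Let $A\in\mathcal{C}$ and $s>0$.

\noindent(i) At every point of $\R^d$,
\begin{equation}\label{pointwise}
\|\nabla^2u_s\|_*\leq-2Lu_s+\frac{2|a|}{\sqrt s}+\frac{4\psi(u_s)}{s}.
\end{equation}
(ii) If $\tau$ has a non-increasing density on $[0,\infty)$ that is bounded by one, then
\begin{equation}\label{factor}
M(\E[u_{s+\tau}])\leq4\alpha+2\log(1+1/s).
\end{equation}
In particular, this bound holds for $M(f_h)$ when $h=u_s$.
\end{lemma}

For $A\in\mathcal{C}$ other than $\emptyset$ and $\R^d$, let $\rho(x)=\mathrm{dist}(x,A)-\mathrm{dist}(x,A^c)$ be the signed distance, and put $A^r=\{\rho\leq r\}$ for $r\in\R$. Recall that $\rho$ is convex and $1$-Lipschitz, with $|\nabla\rho|=1$ almost everywhere. Its level sets are Lebesgue null, so $\rho(Z)$ has no atoms.

\begin{lemma}\label{lemshell}
(i) For $y\in\R$ and $0<r\leq b$,
\begin{equation}\label{local}
\PP(y\leq\rho(Z)\leq y+r)\leq r\big\{2b+(2|a|+1/b)\PP(\rho(Z)\leq y+2b)\big\}.
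\end{equation}
Consequently, for all $y\in\R$ and $r>0$,
\begin{equation}\label{shell}
\PP(y\leq\rho(Z)\leq y+r)\leq3\alpha r.
\end{equation}
(ii) For all $A\in\mathcal{C}$ and $s>0$,
\begin{equation}\label{noise}
\E|u_s(Z)-\I_A(Z)|\leq C\alpha\sqrt s,\qquad\E[\psi(u_s(Z))]\leq C\alpha\sqrt s.
\end{equation}
\end{lemma}

We note three facts for repeated use. Firstly, $d_{\mathrm{TV}}(\Lambda+r,\Lambda+s)\leq|r-s|$, so for measurable $h$ with $0\leq h\leq1$,
\begin{equation}\label{memory}
|\E[Q_rh(Z)]-\E[Q_sh(Z)]|\leq|r-s|.
\end{equation}
Secondly, a convolution of log-concave functions is log-concave \cite{prekopa}. Thus $u_s$ is log-concave and the sets $\{u_s>y\}$ are convex. For any random vector $Y$, any $x\in\R^d$ and any absolutely continuous $\phi$ on $[0,1]$, it follows that
\begin{equation}\label{level}
|\E[\phi(u_s(x+Y))]-\E[\phi(u_s(x+Z))]|\leq\dC(Y,Z)\int_0^1|\phi'(y)|\dd y.
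\end{equation}
Thirdly, if $\tau\geq0$ has a density bounded by one and $g\geq0$ is non-increasing, then
\begin{equation}\label{bath}
\E[g(\tau)]\leq\int_0^1g(t)\dd t.
\end{equation}

\noindent\emph{Proof of Lemma \ref{lemchar}.} By (\ref{Z}), $\E[f(Z)]=\int_0^\infty\e^{-t}Q_tf(0)\dd t$. Since $\partial_tQ_tf=Q_tLf=LQ_tf$, integration by parts in $t$ gives both the identity for $Z$ and the assertion about $f_h$. Conversely, applying the identity to $\e^{\mathrm{i}\langle\theta,x\rangle}$ shows that $Y$ has characteristic function $(1+|\theta|^2/2-\mathrm{i}\langle a,\theta\rangle)^{-1}$, which is that of $Z$. \qed

\vspace{3mm}

\noindent\emph{Proof of Lemma \ref{lemfactor}.} (i) We may assume that $A$ has positive volume, so that $u=u_s>0$. We have $\nabla^2u=u\nabla^2\log u+\nabla u\nabla u^\top/u$. The first matrix is negative semidefinite and the second is positive semidefinite. Hence
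\begin{equation}\label{sign}
\|\nabla^2u\|_*\leq-\Delta u+\frac{2|\nabla u|^2}{u}=-2Lu+2\langle a,\nabla u\rangle+\frac{2|\nabla u|^2}{u}.
\end{equation}
Let $F$ be the event $\{x+sa+\sqrt sG\in A\}$, and put $\theta=\E[G\,|\,F]=\sqrt s\,\nabla u(x)/u(x)$. By Jensen's inequality, $\e^{|\theta|^2}\leq\E[\e^{\langle\theta,G\rangle}\,|\,F]\leq\e^{|\theta|^2/2}/u(x)$. Therefore $s|\nabla u|^2\leq2u\psi(u)\leq1$, and (\ref{pointwise}) follows from (\ref{sign}).

\vspace{2mm}

\noindent(ii) We apply (\ref{pointwise}) at time $s+\tau$ and take expectations. The density of $\tau$ is an average of indicators of intervals, while $Lu_t=\partial_tu_t$ and $0\leq u_t\leq1$. Thus $-2\E[Lu_{s+\tau}]\leq2$. By (\ref{bath}) and the bound $\psi\leq1/2$, the other two terms contribute at most $4|a|$ and $2\log(1+1/s)$. The last assertion is the case $\tau=\Lambda$. \qed

\vspace{3mm}

\noindent\emph{Proof of Lemma \ref{lemshell}.} (i) Let $F$ be the $C^1$ function that vanishes on $(-\infty,y]$ and has
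\[
F''=r^{-1}\I_{(y,y+r)}-b^{-1}\I_{(y+r,y+r+b)}.
\]
Then $0\leq F'\leq\I_{[y,y+2b]}$ and $0\leq F\leq b$. Apply Lemma \ref{lemchar} to $F_n\circ\rho_n$, where $F_n$ and $\rho_n$ are mollifications. The term $F_n'(\rho_n)\Delta\rho_n$ is non-negative by convexity. Discarding it and using dominated convergence, we obtain
\[
\tfrac12\E[F''(\rho(Z))]\leq b+|a|\E[F'(\rho(Z))],
\]
which implies (\ref{local}). Taking $b=1$ gives (\ref{shell}) for $r\leq1$, and the case $r>1$ is trivial.

\vspace{2mm}

\noindent(ii) We may assume that $A\neq\emptyset,\R^d$ and that $\alpha\sqrt s\leq1$, so $s|a|\leq\sqrt s$. For $x\notin A$, a separating hyperplane gives $u_s(x)\leq\Phi(1-\rho(x)/\sqrt s)$. By (\ref{shell}),
\[
\E\big[\sqrt{u_s(Z)}\,\I(Z\notin A)\big]\leq3\alpha\sqrt s\sum_{k\geq0}\sqrt{\Phi(1-k)}\leq C\alpha\sqrt s.
\]
By (\ref{memory}),
\[
\E[(1-u_s(Z))\I(Z\in A)]\leq s+\E[u_s(Z)\I(Z\notin A)]\leq C\alpha\sqrt s.
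\]
Both claims follow, because $\psi(y)\leq\min\{\sqrt y,1-y\}$. \qed

\section{General bounds in the convex distance}\label{sec3}

We first reduce the problem to smoothed indicators (Section \ref{sec3.1}). We then introduce a discrepancy that is dual to the trace norm and estimate it on $\mathcal{X}_d(B)$ (Section \ref{sec3.2}). These tools are combined in Section \ref{sec3.3}.

\subsection{A smoothing inequality}\label{sec3.1}

To absorb a perturbation $\sigma G$, the classical argument enlarges a convex set by a ball of radius about $\sigma\sqrt d$. We instead enlarge it mainly by a small copy of itself, since $Z$ is insensitive to dilations.

\begin{proposition}\label{propsmooth}
Let $\tau$ be a random variable with values in $(0,\sigma^2]$, and put $h_A=\E[Q_\tau\I_A]$. Then, for every random vector $Y$ in $\R^d$,
\[
\dC(Y,Z)\leq2\sup_{A\in\mathcal{C}}|\E[h_A(Y)]-\E[h_A(Z)]|+C\alpha\sigma.
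\]
\end{proposition}

\begin{proof}
We may assume that $14\alpha\sigma<1$, so that $s|a|\leq\sigma$ for $s\leq\sigma^2$. Given $A\in\mathcal{C}$ other than $\emptyset$ and $\R^d$, we shall construct closed convex sets $A_-\subseteq A\subseteq A_+$ such that, for $0<s\leq\sigma^2$,
\begin{equation}\label{sandwich}
Q_s\I_{A_+}\geq\tfrac34\text{ on }A,\qquad Q_s\I_{A_-}\leq\tfrac14\text{ on }A^c,\qquad\PP(Z\in A_+\setminus A_-)\leq C\alpha\sigma.
\end{equation}

Let us see that this suffices. Put $D=\dC(Y,Z)$, and let $D'$ be the supremum in the statement. For $u=Q_s\I_{A_+}$ we have $\I_A\leq\frac43\min\{u,\frac34\}=\frac43\{u-(u-\frac34)^+\}$. By (\ref{level}) and (\ref{noise}),
\begin{align*}
\PP(Y\in A)&\leq\tfrac43\big(\E[u(Y)]-\E[u(Z)]\big)+\tfrac13D+\tfrac43\E\big[\min\{u(Z),\tfrac34\}\big]\\
&\leq\tfrac43\big(\E[u(Y)]-\E[u(Z)]\big)+\tfrac13D+\PP(Z\in A_+)+C\alpha\sigma.
\end{align*}
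Averaging over $s=\tau$ gives $\PP(Y\in A)-\PP(Z\in A)\leq\frac43D'+\frac13D+C\alpha\sigma$. The reverse difference has the same bound, because $\I_A\geq\frac43(u-\frac14)^+=\frac43\{u-\min\{u,\frac14\}\}$ for $u=Q_s\I_{A_-}$. Taking the supremum over $A$ and rearranging proves the proposition.

For the inner set, take $A_-=A^{-2\sigma}$. A separating hyperplane gives $Q_s\I_{A_-}\leq\Phi(-1)<1/4$ on $A^c$, and $\PP(Z\in A\setminus A_-)\leq6\alpha\sigma$ by (\ref{shell}).

For the outer set, we first replace $A$ by $A^y$ for the least $y\geq0$ such that $\PP(Z\in A^y)\geq14\alpha\sigma$. This costs at most $14\alpha\sigma$ in probability. We may thus assume that $A$ is closed and that
\[
m:=\PP(Z\in A^1)\geq14\alpha\sigma.
\]
The probability that $\Lambda$ lies outside $[m/4,\log(4/m)]$ is at most $m/2$. Hence there is $t$ in this interval for which $K_0=(A^1-ta)/\sqrt t$ satisfies $\PP(G\in K_0)\geq m/2$. By the Gaussian Poincar\'e inequality, $\mathrm{dist}(G,K_0)$ has variance at most one, and so its mean is at most $\sqrt{2/m}$. Chebyshev's inequality shows that the convex set $K=K_0+4m^{-1/2}\mathbb{B}$ has Gaussian measure at least $3/4$. In particular, $0\in K$. Set
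\[
\delta=\frac{\sigma}{\sqrt t}\leq\frac{2\sigma}{\sqrt m}\leq1,\qquad r=\frac{7\sigma}{\sqrt m}\leq\frac{\sqrt m}{2},\qquad A_+=(1+\delta)A^r-\sigma\sqrt t\,a.
\]
For $0\leq s\leq\sigma^2$, convexity gives
\[
A+sa+\sqrt sK\subseteq A+\sigma\mathbb{B}+\sigma K=(1+\delta)A+(\sigma+\delta+4\sigma m^{-1/2})\mathbb{B}-\sigma\sqrt t\,a\subseteq A_+.
\]
Thus $A\subseteq A_+$, and the first property in (\ref{sandwich}) holds.

It remains to bound $\PP(Z\in A_+\setminus A)$. By (\ref{local}) with $b=\sqrt m/2$,
\begin{equation}\label{enl}
\PP(Z\in A^r\setminus A)\leq3\alpha r\sqrt m=21\alpha\sigma.
\end{equation}
For $1/2\leq\lambda\leq1$ and $z\in\R^d$, let
\[
F(\lambda,z)=\PP(\lambda Z+z\in A^r)=\int_0^\infty\lambda^{-2}\e^{-v/\lambda^2}\PP(va/\lambda+z+\sqrt vG\in A^r)\dd v.
\]
Differentiating the exponential and Gaussian densities yields
\begin{align*}
\partial_\lambda F&=\lambda^{-1}\E\big[\I(\lambda Z+z\in A^r)\big(2(\Lambda-1)-\sqrt\Lambda\langle a,G\rangle\big)\big],\\
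\nabla_zF&=\lambda^{-1}\E\big[\I(\lambda Z+z\in A^r)\Lambda^{-1/2}G\big].
\end{align*}
By the Cauchy--Schwarz inequality, $|\partial_\lambda F|\leq4\alpha F^{1/2}$. Since $\E[\Lambda^{-2/3}]<\infty$, H\"older's inequality applied in each direction gives $|\nabla_zF|\leq CF^{1/4}$.

Let $g(\theta)$, $0\leq\theta\leq1$, be the value of $F$ along the segment from $(1,0)$ to $(1+\delta)^{-1}(1,\sigma\sqrt t\,a)$. Then $g(0)=\PP(Z\in A^r)\leq m$ and $g(1)=\PP(Z\in A_+)$. As $\delta\leq2\sigma m^{-1/2}$ and $\sqrt t\leq Cm^{-1/4}$,
\[
g'\leq C\alpha\sigma\big\{(g/m)^{1/2}+(g/m)^{1/4}\big\}\leq\frac{C\alpha\sigma}{m}(m+g).
\]
Gr\"onwall's inequality and $\alpha\sigma\leq m$ give $g(1)-g(0)\leq2m(\e^{C\alpha\sigma/m}-1)\leq C\alpha\sigma$. Together with (\ref{enl}), this proves (\ref{sandwich}).
\end{proof}

\subsection{The trace discrepancy}\label{sec3.2}

The following is a smoothed, trace norm version of Zolotarev's metric of order two.

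\begin{definition}
For $\sigma>0$, the \emph{trace discrepancy} between random vectors $X$ and $Y$ is
\[
\zeta_\sigma(X,Y)=\sup\big\{|\E[v(X+\sigma G)]-\E[v(Y+\sigma G)]|:v\in C_b^\infty,\ M(v)\leq1\big\},
\]
where $G$ is independent of $X$ and $Y$.
\end{definition}

\begin{proposition}\label{propdisc}
Let $X\in\mathcal{X}_d(B)$ be as in (\ref{class}), and set
\[
Y=2\sum_{j=1}^J\eta_j\xi_j+\frac{G'}{\sqrt2},
\]
where the $\eta_j$ are Bernoulli with mean $1/8$, $G'\sim\mathrm{N}(0,I_d)$, and all variables are independent. Then, for $\sigma\geq4B\sqrt\ell$,
\[
\zeta_\sigma(X,Y)\leq\frac{CB^2\ell}{\sigma^2},\qquad\zeta_\sigma(Y,G')\leq\frac{CB\sqrt\ell}{\sigma}.
\]
\end{proposition}

The next lemma is the only point at which the dimension enters our upper bounds.

\begin{lemma}\label{lemder}
Let $v\in C_b^\infty$ with $M(v)\leq1$, and put $f(x)=\E[v(x+\sigma G)]$. Let $z$, $y$ and $e$ be measurable $\R^d$-valued maps on a finite measure space $(\Omega,\nu)$. Suppose that $\int zz^\top\dd\nu=I_d$ and $|y|,|e|\leq b\leq\sigma/\sqrt\ell$. Then, for $k=1,2$ and all $x\in\R^d$,
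\[
\int\big|\partial_e^k\partial_z^2f(x+y)\big|\dd\nu\leq C\bigg(\frac{b\sqrt\ell}{\sigma}\bigg)^k,
\]
where $\partial_z$ denotes the derivative along the vector $z$.
\end{lemma}

\begin{proof}
Shifting the Gaussian density gives
\[
\nabla^2f(x+y)=\E\big[\nabla^2v(x+\sigma G)\,\mathcal{E}_y\big],\qquad\mathcal{E}_y=\exp\bigg(\frac{\langle G,y\rangle}{\sigma}-\frac{|y|^2}{2\sigma^2}\bigg).
\]
Let $\beta$ be the $k$-th derivative of $y\mapsto\mathcal{E}_y$ along $e$. With $\gamma=\langle G-y/\sigma,e\rangle/\sigma$, we have $\beta=\gamma\mathcal{E}_y$ for $k=1$, and $\beta=(\gamma^2-|e|^2/\sigma^2)\mathcal{E}_y$ for $k=2$. Put $r=2\ell$. The $L^{2r}$ norm of $\mathcal{E}_y$ is $\exp((2r-1)|y|^2/(2\sigma^2))\leq\e^2$. The Cauchy--Schwarz inequality and the usual bound on Gaussian moments therefore give $(\E|\beta|^r)^{1/r}\leq C(b\sqrt\ell/\sigma)^k$ everywhere on $\Omega$.

Since $M(v)\leq1$, the spectral decomposition of $\nabla^2v$ bounds the integral in the statement by
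\[
\E\bigg[\sup_{|\theta|=1}\int\langle\theta,z\rangle^2|\beta|\dd\nu\bigg].
\]
Each $\langle\theta,z\rangle^2\dd\nu$ is a probability measure, and $\int|z|^2\dd\nu=d$. By two applications of Jensen's inequality, the last expectation is at most
\[
\bigg(\int|z|^2\,\E|\beta|^r\dd\nu\bigg)^{1/r}\leq Cd^{1/r}\bigg(\frac{b\sqrt\ell}{\sigma}\bigg)^k.
\]
Finally, $d^{1/r}\leq\sqrt\e$.
\end{proof}

\noindent\emph{Proof of Proposition \ref{propdisc}.} For a signed measure $\mu$ on $\{0,1,2\}$, let $m_k(\mu)$ be its $k$-th moment. If $\mu$ is a probability measure with $m_2(\mu)\leq1$, define
\[
X_\mu=\sum_j\lambda_j\xi_j+\sqrt{1-m_2(\mu)}\,G',
\]
where the $\lambda_j$ are i.i.d.\ with law $\mu$ and independent of all else. The vectors $X$, $Y$ and $G'$ correspond to $\delta_1$, $\frac78\delta_0+\frac18\delta_2$ and $\delta_0$. The first two measures have the same third moment.

Let $\mu$ and $\mu'$ be two of these measures, put $\omega=\mu'-\mu$, and take $f$ as in Lemma \ref{lemder}. For $0<t<1$, write $S=X_{\mu+t\omega}$ and $S_j=S-\lambda_j\xi_j$. Let $\xi_j'$ be a copy of $\xi_j$ that is independent of all else. Since $\omega$ has total mass zero and $\sum_j\E[\xi_j'\xi_j'^\top]=I_d$,
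\begin{equation}\label{interp}
\frac{\mathrm{d}}{\mathrm{d}t}\E[f(S)]=\int\sum_j\E\Big[f(S_j+\lambda\xi_j')-f(S_j)-\frac{\lambda^2}{2}\partial_{\xi_j'}^2f(S_j+\lambda_j\xi_j)\Big]\,\omega(\mathrm{d}\lambda).
\end{equation}

We Taylor expand about $S_j$. The first-order term has mean zero, and the second-order terms cancel. Of the third-order terms, the one containing $\xi_j$ has mean zero. The other is proportional to $\lambda^3$, and so disappears on integration if $m_3(\omega)=0$.

We may therefore stop with remainders of order $2+k$, where $k=1$ in general and $k=2$ if $m_3(\omega)=0$. These are integrals over $\theta\in[0,1]$, with bounded weights, of
\[
\partial_e^k\partial_{\xi_j'}^2f(S+y),\qquad e\in\{\lambda\xi_j',\lambda_j\xi_j\},\quad y=-\lambda_j\xi_j+\theta e.
\]
Fix $\theta$ and $\lambda$, and condition on everything except the $\xi_j'$. Lemma \ref{lemder} applies with $x=S$, $z=\xi_j'$ and $b=4B$, where $\nu$ is the sum of the laws of the $\xi_j'$ on a disjoint union of $J$ copies of $\R^d$. It bounds (\ref{interp}) in absolute value by $C(B\sqrt\ell/\sigma)^k$. Integrating over $t$ completes the proof. \qed

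\subsection{A general bound using the trace discrepancy}\label{sec3.3}

\begin{theorem}\label{thmgen}
Let $W$ be as in (\ref{W}), and let $\kappa\geq1$. Suppose that there is a vector $Y=Y_0+G'/\sqrt2$, with $G'\sim\mathrm{N}(0,I_d)$ independent of $Y_0$, such that
\[
\zeta_\sigma(X,Y)\leq\kappa^2/\sigma^2\quad\text{and}\quad\zeta_\sigma(Y,G')\leq\kappa/\sigma\qquad\text{for all }\sigma\geq\kappa.
\]
Then $\dC(W,Z)\leq C\alpha\kappa\sqrt p$.
\end{theorem}

\begin{proof}
Put $\epsilon=\kappa\sqrt p$, $n=\lceil C_0\kappa^2\rceil$ and $w=np$, so that $C_0\epsilon^2\leq w\leq2C_0\epsilon^2$. The absolute constant $C_0\geq4$ will be chosen at the end, and until then the constants $C$ do not depend on it. We may assume that $w\leq1$.

Let $W_0$ be the sum (\ref{W}) with $N-1$ terms, and put $D=\dC(W_0,Z)$. Since $d_{\mathrm{TV}}(N,N-1)\leq p$, it suffices to bound $D$. Define
\[
T_Xf(x)=\E[f(x+\sqrt pX+pa)],\qquad R_X=p\sum_{k\geq0}q^kT_X^k,\qquad V=\frac1w\int_0^wQ_t\dd t,
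\]
and define $T_Y,R_Y,T_G,R_G$ likewise. All these operators are averages of translations. They therefore commute, and increase neither $\|\cdot\|$ nor $M(\cdot)$. Note that $R_Xf(x)=\E[f(x+W_0)]$, $T_G=Q_p$ and $LV=(Q_w-I)/w$.

For $v\in C_b^\infty$ and $s\geq\epsilon^2$, the hypotheses with $\sigma=\sqrt{s/p}$ give, after rescaling,
\begin{equation}\label{onestep}
\|(T_X-T_Y)Q_sv\|\leq\frac{p\epsilon^2}{s}M(v),\qquad\|(T_G-T_Y)Q_sv\|\leq\frac{p\epsilon}{\sqrt s}M(v).
\end{equation}
Hence also
\begin{equation}\label{onestep2}
\|(T_X-T_G)Q_sv\|\leq\frac{2p\epsilon}{\sqrt s}M(v).
\end{equation}

\noindent\emph{Step 1: trace norm bounds under the law of $W_0$.} For $j=1,2$, let $\Gamma_j(s)=\sup_{A\in\mathcal{C}}M(R_XV^ju_s)$. Since $\int_0^1|\psi'|\leq1$, (\ref{noise}) and (\ref{level}) give $R_X[\psi(u_t)]\leq C\alpha\sqrt t+D$ at every point, for all $t>0$. Averaging (\ref{pointwise}) therefore yields
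\begin{equation}\label{basic}
\Gamma_j(s)\leq\frac2w\sup_{A\in\mathcal{C}}\|(I-Q_w)R_XV^{j-1}u_s\|+C\bigg(\frac{\alpha}{\sqrt s}+\frac Ds\bigg).
\end{equation}
For $j=1$, the norm in (\ref{basic}) is at most $w+2D$, by (\ref{memory}) and (\ref{level}). Thus
\begin{equation}\label{g1}
\Gamma_1(s)\leq C\bigg(1+\frac{\alpha}{\sqrt s}+\frac Dw\bigg),\qquad s\geq w/4.
\end{equation}

For $j=2$ and $s\geq w/2$, we write $I-Q_w=(I-T_X^n)+(T_X^n-T_G^n)$. As $d_{\mathrm{TV}}(N,N+n)\leq np$, we have $\|(I-T_X^n)R_XVu_s\|\leq w$. Also, $R_XVu_s=Q_{s/2}R_XVu_{s/2}$ and $s/2\geq\epsilon^2$, so (\ref{onestep2}) gives
\[
\|(T_X^n-T_G^n)R_XVu_s\|\leq n\|(T_X-T_G)R_XVu_s\|\leq\frac{Cw\epsilon}{\sqrt s}\Gamma_1(s/2).
\]
We insert these bounds and (\ref{g1}) into (\ref{basic}), and use $\epsilon\leq\min\{\sqrt s,\sqrt w\}$. This gives
\begin{equation}\label{g2}
\Gamma_2(s)\leq C\bigg(1+\frac{\alpha}{\sqrt s}+\frac{D}{\sqrt{ws}}\bigg),\qquad s\geq w/2.
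\end{equation}

\noindent\emph{Step 2: replacing $X$ by $Y$.} Fix $A\in\mathcal{C}$, and put $h=V^2u_w$ and $s_k=w+kp/2$. The resolvent identity reads
\begin{equation}\label{resolvent}
R_X-R_Y=\sum_{k\geq0}q^{k+1}T_Y^k(T_X-T_Y)R_X.
\end{equation}
Because $Y$ has the component $G'/\sqrt2$, the operator $T_Y^k$ is $Q_{kp/2}$ composed with an average of translations. Writing $u_{s_k}=Q_{s_k/2}u_{s_k/2}$ and using (\ref{onestep}), we get
\[
\|R_Xh-R_Yh\|\leq\sum_{k\geq0}q^k\|(T_X-T_Y)R_XV^2u_{s_k}\|\leq2\epsilon^2\sum_{k\geq0}\frac{pq^k}{s_k}\Gamma_2(s_k/2).
\]

Let $\tau_0=p(N-1+U)$, where $U$ is an independent uniform variable on $[0,1]$. Its density $q^{\lfloor t/p\rfloor}$ is non-increasing and bounded by one, and $s_{N-1}\geq\tau_0/2$. By (\ref{bath}), every non-increasing $g\geq0$ satisfies
\begin{equation}\label{sums}
\sum_{k\geq0}pq^kg(s_k)\leq\int_0^1g(t/2)\dd t.
\end{equation}
Since $s_k^{-1}\leq(ws_k)^{-1/2}$, it follows that $\sum_kpq^ks_k^{-1}\leq Cw^{-1/2}$. Comparison with an integral also gives $\sum_kps_k^{-3/2}\leq5w^{-1/2}$. By (\ref{g2}),
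\begin{equation}\label{err1}
\|R_Xh-R_Yh\|\leq C\epsilon^2\bigg(\frac{\alpha}{\sqrt w}+\frac Dw\bigg).
\end{equation}

\noindent\emph{Step 3: replacing $Y$ by $G$.} Since $w$ is a multiple of $p$, the function $R_GV^2u_s$ is an average of translates of $\E[u_{s+\tau_0}]$. The Stein factor (\ref{factor}) therefore applies to it. We use (\ref{resolvent}) with $G$ in place of $X$, followed by (\ref{onestep}) and (\ref{sums}), to obtain
\begin{equation}\label{err2}
\|R_Gh-R_Yh\|\leq C\epsilon\sum_{k\geq0}pq^k\frac{\alpha+\log(1+2/s_k)}{\sqrt{s_k}}\leq C\alpha\epsilon.
\end{equation}

\noindent\emph{Step 4: conclusion.} The density of $\tau_0$ is at most $\e^p\e^{-t}$, so $d_{\mathrm{TV}}(\tau_0,\Lambda)\leq p$. Now $R_Gh(0)$ is an average of $\E[u_{t+\tau_0}(0)]$ over values $t\in[0,3w]$, and $\E[h(Z)]$ is an average of $\E[u_{t+\Lambda}(0)]$ over values in the same interval. By (\ref{memory}),
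\begin{equation}\label{err3}
|R_Gh(0)-\E[h(Z)]|\leq p+3w.
\end{equation}
We have $h=\E[Q_\tau\I_A]$ for a variable $\tau\in[w,3w]$ whose law does not depend on $A$. Proposition \ref{propsmooth} and (\ref{err1})--(\ref{err3}) now give
\[
D\leq C\alpha\sqrt w+\frac{C}{C_0}D.
\]
Choosing $C_0$ so that the last coefficient is at most $1/2$ completes the proof.
\end{proof}

\section{Asymmetric Laplace approximation}\label{sec4}

We treat geometric sums in Section \ref{sec4.1} and more general random indices in Section \ref{sec4.2}. Optimality is discussed in Section \ref{sec4.3}.

\subsection{Geometric random sums}\label{sec4.1}

\begin{theorem}\label{thmmain}
Let $d\geq1$, $a\in\R^d$, $p\in(0,1)$ and $B\geq1$. Let $W$ be the geometric random sum (\ref{W}) of i.i.d.\ copies of $X$, and let $Z\sim\mathrm{AL}_d(a)$.

\vspace{2mm}

\noindent(i) If $X\in\mathcal{X}_d(B)$, then
\[
\dC(W,Z)\leq C(1+|a|)B\sqrt{p\log(\e d)}.
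\]
(ii) Suppose only that $X$ has covariance $I_d$ and is a sum of independent centred vectors $\xi_1,\ldots,\xi_J$. Put $\theta_B=\sum_j\E[|\xi_j|^2\I(|\xi_j|>B)]$. Then
\[
\dC(W,Z)\leq C(1+|a|)B\sqrt{p\log(\e d)}+6(1+|a|)^{2/3}\theta_B^{1/3}.
\]
\end{theorem}

\begin{remark}
No smoothness or symmetry of the summands is required. If $X$ has independent coordinates with uniformly sub-exponential tails, we may take $B$ of order $\log(\e d/p)$ in part (ii). The error is then of order $\alpha\sqrt{p\ell}\log(\e d/p)$, which is still polylogarithmic in $d$.
\end{remark}

\begin{proof}
(i) By Proposition \ref{propdisc}, Theorem \ref{thmgen} applies with $\kappa=CB\sqrt\ell$.

\vspace{2mm}

\noindent(ii) We may assume that $\theta_B>0$. Let $\tilde\xi_j$ be the centred version of $\xi_j\I(|\xi_j|\leq B)$. The matrix $I_d-\sum_j\mathrm{Cov}(\tilde\xi_j)$ has eigenvalues $\lambda_i\in[0,1]$ whose sum is at most $2\theta_B$. Let $v_i$ be corresponding orthonormal eigenvectors, and put $\tilde X=\sum_j\tilde\xi_j+\sum_i\pm\sqrt{\lambda_i}v_i$, with independent symmetric signs.

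Then $\tilde X\in\mathcal{X}_d(2B)$ and $\E|X-\tilde X|^2\leq3\theta_B$. The associated geometric sum $\tilde W$, built from the same $N$, satisfies $\E|W-\tilde W|^2\leq3\theta_B$. Comparing $A$ with $A^r$ and $A^{-r}$, and using (\ref{shell}), gives
\[
\dC(W,Z)\leq\dC(\tilde W,Z)+3\alpha r+3\theta_B/r^2.
\]
Take $r=(\theta_B/\alpha)^{1/3}$ and apply part (i).
\end{proof}

\subsection{Random indices with a geometric component}\label{sec4.2}

The gain persists when only part of the index is geometric. Below, $d_{\mathrm{W}}$ is the Wasserstein distance on $\R$.

\begin{theorem}\label{thmindex}
Let $X\in\mathcal{X}_d(B)$. Let $N'$ be a non-negative integer-valued random variable and $\Lambda'$ a non-negative random variable, both integrable and independent of all else. Put
\[
W'=\sqrt p\sum_{i=1}^{N+N'}(X_i+\sqrt p\,a),\qquad Z'=(\Lambda+\Lambda')a+\sqrt{\Lambda+\Lambda'}\,G.
\]
Then
\[
\dC(W',Z')\leq C(1+|a|)B\sqrt{p\log(\e d)}\,\big(1+\sqrt{p\E[N']}\big)+d_{\mathrm{W}}(pN',\Lambda').
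\]
\end{theorem}

\begin{remark}
Let $\Lambda'$ be gamma with shape $r-1\geq0$ and rate one, and let $N'$ be mixed Poisson with mean $q\Lambda'/p$. Then $N+N'-1$ is negative binomial with shape $r$, and $Z'$ is multivariate variance-gamma. Since $d_{\mathrm{W}}(pN',\Lambda')\leq\sqrt{pr}+pr$, the error is at most $C\alpha B\sqrt{rp\ell}$.

Alternatively, take $a=0$, $N'=n$, $p=1/(\delta n)$ and $\Lambda'=1/\delta$, where $1/n<\delta\leq1$. The error is then at most $CB\sqrt{\ell/n}/\delta$. A geometric perturbation of the sample size of relative order $\delta\gg B\sqrt{\ell/n}$ is thus enough for approximation by the corresponding normal mixture over all convex sets.
\end{remark}

\begin{proof}
Fix $A\in\mathcal{C}$ and let $f(x)=\PP(x+Z\in A)$. Conditioning on the last $N'$ summands shows that $\PP(W'\in A)$ is within $\dC(W,Z)$ of $\E[T_X^{N'}f(0)]$. Moreover, $\PP(Z'\in A)=\E[Q_{\Lambda'}f(0)]$, and by (\ref{memory}) this is within $d_{\mathrm{W}}(pN',\Lambda')$ of $\E[T_G^{N'}f(0)]$.

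Take $\epsilon=CB\sqrt{p\ell}\geq\sqrt p$ such that (\ref{onestep2}) holds. We may assume that $\epsilon\leq1$. Put $t_k=2\epsilon^2+kp$. By (\ref{memory}), a telescoping sum, (\ref{onestep2}) and (\ref{factor}),
\begin{align*}
\|(T_X^n-T_G^n)f\|&\leq4\epsilon^2+\sum_{k=0}^{n-1}\|(T_X-T_G)Q_{t_k}f\|\\
&\leq4\epsilon^2+C\epsilon\int_0^{np}\frac{\alpha+\log(1+2/t)}{\sqrt t}\dd t\leq C\alpha\epsilon(1+\sqrt{np}).
\end{align*}
Average over $n=N'$ and apply Theorem \ref{thmmain}.
\end{proof}

\subsection{Lower bounds}\label{sec4.3}

We finally show that none of the factors in (\ref{main}) can be removed, and that no such bound holds for a deterministic number of summands.

\begin{theorem}\label{thmlower}
There is an absolute constant $d_0$ such that the following holds for $d\geq d_0$ and $B\geq2$. In parts (i) and (ii), suppose that $\epsilon:=B\sqrt{p\log(\e d)}$ lies in $[d^{-1/5},1]$.

\vspace{2mm}

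\noindent(i) For every $a\in\R^d$ there is $X\in\mathcal{X}_d(B)$, with independent coordinates bounded by $B$ in some orthonormal basis, such that
\[
\dC(W,Z)\geq c\min\{1,(1+|a|)\epsilon\}.
\]
(ii) If $a=0$ and $B=2\sqrt d$, there is $X\in\mathcal{X}_d(B)$ with $|X|\leq B$ such that $\dC(W,Z)\geq c\epsilon$.

\vspace{2mm}

\noindent(iii) The vectors in parts (i) and (ii) are defined without reference to $p$. For each of them, and every integer $n\geq4B^2$,
\[
\dC\bigg(\frac{1}{\sqrt n}\sum_{i=1}^nX_i,G\bigg)\geq1-\frac{Cn}{B^2d}.
\]
\end{theorem}

\begin{proof}
Put $b=B/2$. Let $\chi_1,\chi_2,\ldots$ be i.i.d., equal to $2$ with probability $1/5$ and to $-1/2$ otherwise. Their first three moments are $0$, $1$ and $3/2$. The first $k$ coordinates of $X$ are $X^{(j)}=b\eta_j\chi_j$, where the $\eta_j$ are Bernoulli with mean $b^{-2}$ and independent of the $\chi_j$.

In part (i), we rotate so that $a=(0,\ldots,0,|a|)$. We take $k=d-1$ and independent $\eta_j$, and let $X^{(d)}$ be an independent symmetric sign. In part (ii), we take $k=d$ and let $(\eta_1,\ldots,\eta_d)$ be a uniformly chosen coordinate vector.

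Let $m(\mu)=\E[\e^{\mu X^{(1)}}]$, and suppose that $0<\mu b\leq1/4$. The inequality $\e^x\geq1+x+x^2/2+x^3/6$ gives $m(\mu)\geq1+\frac12\mu^2(1+\mu b/2)$. Using $\log(1+x)\geq x-x^2/2$ for $x\geq0$, and $\e^x\leq1+x+x^2$ for $|x|\leq1$, we obtain
\begin{equation}\label{mgf}
\log m(\mu)=\tfrac12\mu^2(1+\gamma)\quad\text{with }\gamma\geq\mu b/4,\qquad m(2\mu)\leq\e^{4\mu^2}.
\end{equation}
For $\lambda>0$, consider the convex functions
\[
H_0(x)=\frac1k\sum_{j=1}^kx_j^2,\qquad H_1(x)=\frac{2}{\lambda^2}\log\bigg(\frac1k\sum_{j=1}^k\e^{\lambda x_j}\bigg).
\]

Put $\mu=\lambda\sqrt p$ and condition on $pN=t$. For the coordinates $W_1,\ldots,W_k$ of $W$, the variables $W_j^2$ have non-positive covariances, and so do the variables $\e^{\lambda W_j}$. In part (i) this follows from independence. In part (ii) we have $X^{(i)}X^{(j)}=0$ for $i\neq j$, which gives $\E[W_i^2W_j^2\,|\,N]=p^2N(N-1)$ and $\E[\e^{\mu(X^{(i)}+X^{(j)})}]=2m(\mu)-1\leq m(\mu)^2$. Conditionally, and provided that $\mu b\leq1/4$ and $pB^2\leq1$, we therefore have
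\begin{equation}\label{vars}
\mathrm{Var}(H_0(W))\leq\frac{3(1+t)^2}{k},\qquad\mathrm{Var}\Big(\e^{\lambda^2(H_1(W)-(1+\gamma)t)/2}\Big)\leq\frac{\e^{4\lambda^2t}}{k}.
\end{equation}
The two variables have means $t$ and $1$. The same statements hold for $Z$ given $\Lambda=t$, with $\gamma=0$.

\vspace{2mm}

\noindent(i), (ii) Take $\lambda^2=\ell/100$ and $\delta=d^{-1/4}$. Then $\mu b=\epsilon/20$, so $\gamma\geq\epsilon/80$. Both $\delta$ and $\sqrt p$ are $o(\epsilon)$ as $d\to\infty$, uniformly in the other parameters. For large $d$, (\ref{vars}) and Chebyshev's inequality show that, with conditional probability at least $1-\delta$,
\begin{equation}\label{good}
|H_0(W)-t|\leq\delta(1+t)\qquad\text{and, if }t\leq3,\qquad|H_1(W)-(1+\gamma)t|\leq\delta.
\end{equation}
The same holds for $Z$ with $\gamma=0$. On this event, $t\leq2-3\delta$ implies $H_0\leq2$, and $H_0\leq2$ implies $t\leq2+4\delta$. We also note that the distribution functions of $pN$ and $\Lambda$ differ by at most $2p$.

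For the convex set $A_1=\{H_0\leq2,\ H_1\leq1\}$ we obtain
\[
\PP(Z\in A_1)-\PP(W\in A_1)\geq\PP(\Lambda\leq1-\delta)-\PP\bigg(\Lambda\leq\frac{1+\delta}{1+\gamma}\bigg)-2\delta-2p\geq c\epsilon.
\]
This proves part (ii), and part (i) for $|a|\leq1$.

For $|a|>1$, put $\beta=\min\{1,|a|\epsilon\}\geq\epsilon$ and use the convex set
\[
A_2=\{x:H_0(x)\leq2,\ H_1(x)\leq\delta+x_d/|a|\}.
\]
Considering the event $G_d\geq0$ gives $\PP(Z\in A_2)\geq\frac12\PP(\Lambda\leq2)-C\delta$. If $W\in A_2$ and (\ref{good}) holds, then $t\leq2+4\delta$ and $W_d-|a|t\geq|a|(\gamma t-2\delta)$. By the classical Berry--Esseen theorem, the last event has conditional probability at most
\[
\Phi\bigg(\frac{|a|(2\delta-\gamma t)}{\sqrt t}\bigg)+C\sqrt{\frac pt}\leq\frac12-c\beta\,\I(1\leq t\leq2)+\min\bigg\{1,\frac{|a|\delta}{\sqrt t}\bigg\}\I\bigg(t<\frac{2\delta}{\gamma}\bigg)+C\sqrt{\frac pt}.
\]
Now $\PP(pN<y)\leq y$ for $y>0$, and $\E[(pN)^{-1/2}]\leq2$. The last two terms thus have total expectation at most $C(\delta/\epsilon)\beta+C\sqrt p=o(\beta)$. Hence $\PP(W\in A_2)\leq\frac12\PP(\Lambda\leq2)-c\beta$ for large $d$, which completes part (i).

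\vspace{2mm}

\noindent(iii) Apply (\ref{mgf}) and (\ref{vars}) with $p=1/n$, $t=1$ and $\lambda=1$. Then $\gamma\geq\gamma_0:=B/(8\sqrt n)$. By Chebyshev's inequality, the convex set $\{H_1\leq1+\gamma_0/2\}$ contains $G$ with probability at least $1-C/(d\gamma_0^2)$. It contains the normalised sum with probability at most $C/(d\gamma_0^2)$.
\end{proof}

\begin{thebibliography}{99}
\footnotesize

\bibitem{al} Aronow, P. M. and Lopatto, P. Optimal central limit theorem for bounded random variables in high dimensions. arXiv:2609.07067, 2026.

\bibitem{ball} Ball, K. The reverse isoperimetric problem for Gaussian measure. \emph{Discrete Comput. Geom.} \textbf{10} (1993), 411--420.

\bibitem{bentkus} Bentkus, V. On the dependence of the Berry--Esseen bound on dimension. \emph{J. Statist. Plann. Inference} \textbf{113} (2003), 385--402.

\bibitem{cck} Chernozhukov, V., Chetverikov, D. and Koike, Y. Nearly optimal central limit theorem and bootstrap approximations in high dimensions. \emph{Ann. Appl. Probab.} \textbf{33} (2023), 2374--2425.

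\bibitem{cd} Choudhury, M. and Das, D. Optimal dimension growth rates in the high dimensional central limit theorems. arXiv:2610.24183, 2026.

\bibitem{dgs} Daly, F., Gaunt, R. E. and Sutcliffe, H. L. Stein's method for asymmetric Laplace approximation. arXiv:2508.07245, 2025.

\bibitem{dns} De, A., Nadimpalli, S. and Servedio, R. A. Convex influences. arXiv:2109.03107, 2021.

\bibitem{dz} Deng, H. and Zhang, C.-H. Beyond Gaussian approximation: bootstrap for maxima of sums of independent random vectors. \emph{Ann. Statist.} \textbf{48} (2020), 3643--3671.

\bibitem{dobler} D\"obler, C. On rates of convergence and Berry--Esseen bounds for random sums of centered random variables with finite third moments. arXiv:1212.5401, 2012.

\bibitem{g21} Gaunt, R. E. New error bounds for Laplace approximation via Stein's method. \emph{ESAIM Probab. Stat.} \textbf{25} (2021), 325--345.

\bibitem{gotze} G\"otze, F. On the rate of convergence in the multivariate CLT. \emph{Ann. Probab.} \textbf{19} (1991), 724--739.

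\bibitem{intrinsic} Intrinsic geometry for Gaussian anti-concentration, bootstrap and approximations. Preprint, arXiv:2612.24214, 2026.

\bibitem{kkp01} Kotz, S., Kozubowski, T. J. and Podg\'orski, K. \emph{The Laplace Distribution and Generalizations.} Birkh\"auser, 2001.

\bibitem{ling} Ling, Z. The multivariate Berry--Esseen theorem with an absolute constant. arXiv:2611.02195, 2026.

\bibitem{livshyts} Livshyts, G. Maximal surface area of a convex set in $\R^n$ with respect to log concave rotation invariant measures. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 2116, Springer, 2014.

\bibitem{nazarov} Nazarov, F. On the maximal perimeter of a convex set in $\R^n$ with respect to a Gaussian measure. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1807, Springer, 2003, 169--187.

\bibitem{pike} Pike, J. and Ren, H. Stein's method and the Laplace distribution. \emph{ALEA Lat. Am. J. Probab. Math. Stat.} \textbf{11} (2014), 571--587.

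\bibitem{prekopa} Pr\'ekopa, A. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} \textbf{34} (1973), 335--343.

\bibitem{raic} Rai\v{c}, M. A multivariate Berry--Esseen theorem with explicit constants. \emph{Bernoulli} \textbf{25} (2019), 2824--2853.

\bibitem{stein} Stein, C. A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. In \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, Vol. 2, 1972, 583--602.

\bibitem{zhilova} Zhilova, M. Nonclassical Berry--Esseen inequalities and accuracy of the bootstrap. \emph{Ann. Statist.} \textbf{48} (2020), 1922--1939.

\end{thebibliography}

\end{document}
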